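# The joint law of the adjacency spectral embedding, and when it is an i.i.d. sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the joint distribution of all $n$ rows of the adjacency spectral embedding of a dense latent position graph. The link function is positive definite and may have infinite rank, and the truncated feature map is assumed to satisfy Cramér's condition. Up to an orthogonal transformation and an error of order $\exp(-n^{1/100})$, the embedding has a density, which we identify in total variation. This law is contiguous to that of kernel principal components with independent Gaussian errors. We then consider random dot product graphs whose class-conditional latent densities have finite Fisher information. For these, the embedding coincides, up to the same transformation and error, with an *exactly i.i.d.* sample from the latent distribution that carries the observed class labels. Every finite-precision classification rule therefore behaves asymptotically on the embedding as it would on the unobserved latent positions.

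## 1. Introduction

Most of the theory of pattern recognition concerns a sample
$$(X_1,Y_1),\dots,(X_n,Y_n)\quad\text{i.i.d.},$$
of feature vectors $X_i$ and class labels $Y_i\in\{-1,1\}$. In vertex classification the $X_i$ are hidden. One sees a graph in which vertices $i$ and $j$ are joined with probability $\kappa(X_i,X_j)$, and the usual response is Algorithm 1.

> **Algorithm 1** (Embed, then classify).
> *Input:* an adjacency matrix $A$, a dimension $d$, labels on a set $\mathcal T$ of vertices, and a classification rule for data in $\mathbb R^d$.
> *Step 1:* Form $Z=U_AS_A^{1/2}$ from the $d$ largest eigenvalues of $A$ and their eigenvectors.
> *Step 2:* Train the rule on $(Z_i,Y_i)_{i\in\mathcal T}$, where $Z_i$ is the $i$th row of $Z$.
> *Step 3:* Apply the trained rule to the remaining rows.

Tang, Sussman and Priebe [21] proved that $Z$ estimates a truncated feature map of $\kappa$. They deduced universal consistency for linear rules trained with a convex loss. They also stressed that convergence of an embedding does not by itself justify the inference that follows it. The rows of $Z$ are dependent, and their errors have order $n^{-1/2}$, the same as the sampling error. Each downstream procedure has therefore needed its own analysis, usually based on continuity of the procedure in the data.

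This paper gives a justification that does not depend on the procedure. For a general kernel we find the joint law of the whole matrix $Z$ (Theorems 3.1 and 3.2). For the dot product kernel and smooth latent densities, Theorem 4.1 then constructs $\widetilde X_1,\dots,\widetilde X_n$ such that
$$(\widetilde X_i,Y_i)_{i\le n}\overset{d}{=}(X_i,Y_i)_{i\le n},\qquad \min_{W\text{ orthogonal}}\|ZW-\widetilde X\|_F=O_P\big(e^{-n^{1/100}}\big).$$
The distance from $Z$ to the actual latent positions has order one. So $Z$ is a noisy version of the sample that generated the graph, and an almost exact copy of another sample from the same distribution. The statement concerns $Z$ itself, with no added noise, debiasing or sample splitting.

Section 2 describes the model and earlier work. Section 3 derives the joint law. Section 4 constructs the i.i.d. sample and draws the consequences for classification. Section 5 lists what remains open.

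Throughout, the graph is dense and $d$ is fixed. Our nonlattice assumption excludes ordinary stochastic block models. The exponent $1/100$ has not been optimized.

## 2. Framework

Let $\kappa$ be a continuous positive semidefinite kernel on a compact metric space $\mathcal X$. Let $(X_i,Y_i)$ be i.i.d. in $\mathcal X\times\{-1,1\}$, with $X_i\sim F$, and put $K=(\kappa(X_i,X_j))_{i,j\le n}$. Given these pairs, $A$ is symmetric with zero diagonal, and its entries above the diagonal are independent Bernoulli$(K_{ij})$ variables.

Let $\lambda_1\ge\lambda_2\ge\cdots$ and $\psi_1,\psi_2,\dots$ be the eigenvalues and orthonormal eigenfunctions of the integral operator of $\kappa$ on $L^2(F)$. The truncated feature map is $\Phi_d=(\sqrt{\lambda_j}\psi_j)_{j\le d}$. We assume:

- **(A1)** $0<\min\kappa\le\max\kappa<1$.
- **(A2)** $\lambda_d>\lambda_{d+1}$.
- **(A3)** Cramér's condition: $\limsup_{|u|\to\infty}|\mathbb E e^{\mathrm i u\cdot\Phi_d(X_1)}|<1$.

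Condition (A3) allows $\Phi_d(X_1)$ to lie on a curved manifold. Suppose that $\kappa$ is real analytic on a connected Euclidean neighborhood of $\mathcal X$, that $F$ has a density, and that no nontrivial combination of $\psi_1,\dots,\psi_d$ is constant. Then $(y_1,\dots,y_d)\mapsto\sum_k\Phi_d(y_k)$ has a differential of rank $d$ at some point, hence almost everywhere. The $d$-fold convolution of the law of $\Phi_d(X_1)$ thus has a density, and (A3) follows from the Riemann–Lebesgue lemma. This applies to suitable multiples of the universal kernels in [21, Proposition 4.2].

We write $|\cdot|$ for Euclidean and Frobenius norms, $h_i$ for the rows of $h\in\mathbb R^{n\times d}$, and $|h|_\infty=\max_i|h_i|$. The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. Inner products are extended bilinearly to complex arguments. We set
$$\operatorname{sk}B=\tfrac12(B-B^\top),\qquad [t]=\operatorname{dist}(t,2\pi\mathbb Z),\qquad\gamma=\tfrac1{100},\qquad\eta=e^{-n^\gamma}.$$

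Let $x\in\mathbb R^{n\times d}$ be any matrix such that $xx^\top$ is the rank-$d$ spectral truncation of $K$. Its rows are the uncentered kernel principal components of the latent sample. With $\Lambda=x^\top x$ we have $Kx=x\Lambda$ and $|x|_\infty\le1$.

**Definition 2.1.** A positive semidefinite $K$ is *$\varepsilon$-regular* if its entries lie in $[\varepsilon,1-\varepsilon]$, if $\lambda_d(K)-\lambda_{d+1}(K)\ge\varepsilon n$, and if
$$\frac1n\sum_i[u\cdot x_i]^2\ge\varepsilon\min(|u|^2,1)\qquad\text{for }|u|\le n^{(1-\gamma)/2}.\tag{2.1}$$

**Lemma 2.2.** *Under (A1)–(A3) there is $\varepsilon>0$ such that $K$ is $\varepsilon$-regular with probability tending to one.*

The proof is in Appendix A.

### 2.1. Related work

Error bounds for $Z$ appear in [17, 21], and uniform bounds on its rows in [11, 19]. Athreya et al. [1] proved a central limit theorem for a fixed number of rows. Row-wise limit theorems are now available for indefinite links [14], weak signals [24] and kernels of infinite rank [19]; see also [7].

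Results involving all the rows have been obtained for particular statistics. They include empirical processes indexed by twice differentiable functions [18], M-estimators [2], U-statistics [10] and kernel independence tests [23]. These arguments rest on perturbation expansions with polynomially small remainders and on smoothness of the statistic. The out-of-sample embedding of [20] has conditionally independent rows by construction, but it is a different estimator. We know of no published description of the full joint law of $Z$.

The closest analogue is the theorem of McKay and Wormald [12] comparing the degree sequence of an Erdős–Rényi graph with independent binomial variables. Our Fourier argument follows the pattern developed for degree sequences [4, 9]. In that problem the statistic is $A\mathbf 1$ and the frequencies lie on a torus. Here the statistic is $Az$, where $z$ is the embedding itself, and frequencies of size $1/\eta$ must be controlled.

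We also borrow three other ideas. The density of a solution of estimating equations is given by a Kac–Rice formula [3, 16]. Bernoulli sums with generic real weights are smooth at very small scales [5, 15]. An approximately additive map can be linearized by a dyadic argument [8].

## 3. The joint law of the embedding

Put
$$v_{ij}=K_{ij}(1-K_{ij})+\eta^2,\qquad D_i=\sum_{j\ne i}v_{ij}x_jx_j^\top,\qquad\Sigma_i=\Lambda^{-1}D_i\Lambda^{-1}.$$
The term $\eta^2$ is a convenience for the proof; by (B.2) in Appendix B it has no effect on the statements. Given the pairs $(X_i,Y_i)$, let $h^\circ$ have independent rows $h^\circ_i\sim\mathcal N(0,\Sigma_i)$.

**Theorem 3.1.** *Assume (A1)–(A3). On an enlarged probability space there is a random matrix $\zeta$, independent of the labels given the latent positions, with the following properties.*

*(a) $\min_W|ZW-\zeta|=O_P(\eta)$, the minimum being over orthogonal $W$.*

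*(b) The laws of $((X_i,Y_i)_{i\le n},\zeta)$ and $((X_i,Y_i)_{i\le n},x+h^\circ)$ are mutually contiguous.*

*(c) If only the first $m=o(n)$ rows of $\zeta$ and of $x+h^\circ$ are retained, the total variation distance between these laws tends to zero.*

By (b), an event has probability tending to one for $\zeta$ if and only if it does for kernel principal components with independent Gaussian errors. This covers consistency statements and rates in probability for any procedure.

The theorem follows from a formula for the density of $\zeta$. For $z,\theta\in\mathbb R^{n\times d}$ write $t_{ij}(\theta)=\theta_i\cdot z_j+\theta_j\cdot z_i$. Let $K^\circ=K-\operatorname{diag}K$. Define a symmetric operator $\Gamma_z$ and an operator $J$ on $\mathbb R^{n\times d}$ by
$$\langle\theta,\Gamma_z\theta\rangle=\sum_{i<j}v_{ij}t_{ij}(\theta)^2+|\operatorname{sk}(z^\top\theta)|^2,$$
$$Jh=h\Lambda-K^\circ h+x\big(h^\top x+x^\top h+\operatorname{sk}(x^\top h)\big).$$
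With $\Gamma=\Gamma_x$ and $V=\operatorname{diag}(\sum_{j\ne i}v_{ij})$, set
$$\mathcal C=J^{-1}\Gamma J^{-\top},\qquad\mu=J^{-1}\big(Vx\Lambda^{-1}-x\Lambda^{-1}x^\top Vx\Lambda^{-1}-(\operatorname{diag}K)x\big).$$
Let $\phi_{\mu,\mathcal C}$ be the density of $\mathcal N(\mu,\mathcal C)$, and let $\tau_{ij}$ be the third cumulant of $A_{ij}$. The first Edgeworth correction for row $i$ is the real, odd, cubic polynomial
$$H_i(h_i)=\mathbb E\,c_i(D_i^{-1}\Lambda h_i+\mathrm i\xi_i),\qquad c_i(u)=\frac16\sum_{j\neq i}\tau_{ij}(u\cdot x_j)^3,\qquad\xi_i\sim\mathcal N(0,D_i^{-1}).$$

**Theorem 3.2.** *Given the latent positions, $\zeta-x$ has a density $p$. Uniformly over $\varepsilon$-regular $K$,*
$$\int\Big|p(h)-\phi_{\mu,\mathcal C}(h)\prod_{i=1}^n\big(1+H_i(h_i)\big)\Big|\,dh\longrightarrow0 .$$

**Remark.** Contiguity in Theorem 3.1(b) cannot be improved to convergence in total variation. When $d=1$, the variance of $\langle x,h\rangle$ under $\mathcal N(\mu,\mathcal C)$ is asymptotically half that of $\langle x,h^\circ\rangle$.

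The proof has three stages. The embedding solves $Az=zz^\top z$, which is linear in $A$ for fixed $z$. Its density at $z$ can therefore be expressed through the density of the linear statistic $Az$. We next evaluate this expression when the edge noise is Gaussian. Finally, a local limit theorem in dimension $nd$ compares Bernoulli with Gaussian noise at typical points $z$. The typical points turn out to carry all the mass, so exceptional ones never need to be examined.

Until the proof of Theorem 3.1, $K$ runs through an arbitrary deterministic $\varepsilon$-regular sequence. Constants $c,C$ depend only on $\varepsilon$ and $d$. Let $D$ and $\Sigma$ be the block diagonal operators with blocks $D_i$ and $\Sigma_i$, and let $Rh=h\Lambda$, so that $\Sigma=R^{-1}DR^{-1}$. Let $\mathcal B=\{h:|h|\le C_0\}$ for a large constant $C_0$. Define
$$s(z)=zz^\top z-K^\circ z+z\operatorname{sk}(x^\top z).$$
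Sorting terms by their degree in $h$, we write
$$s(x+h)=s_0+Jh+s_2(h)+s_3(h),\qquad\Gamma_{x+h}=\Gamma+\Gamma_1(h)+\Gamma_2(h),$$
where
$$s_0=(\operatorname{diag}K)x,\qquad s_2(h)=xh^\top h+h\big(h^\top x+x^\top h+\operatorname{sk}(x^\top h)\big),\qquad s_3(h)=hh^\top h .$$

**Lemma 3.3.** *(a) The singular values of $R$, $D$, $J$ and $\Gamma_z$, for $z\in x+\mathcal B$, lie in $[cn,Cn]$. This remains true of $\Gamma_z$ if every $v_{ij}$ is replaced by $1$.*

*(b) We have $\|\Gamma-D\|_2+\|J-R\|_1=O(n)$, $\|\mathcal C-\Sigma\|_2=O(1/n)$ and $|\mu|=O(n^{-1/2})$.*

*(c) As multilinear forms, $s_3$ and $\Gamma_2$ have bounded operator norm. The trilinear forms $s_2$ and $\Gamma_1$ have operator norm $O(\sqrt n)$ and Hilbert–Schmidt norm $O(n)$.*

The proof is in Appendix A. By (B.2), the laws $\mathcal N(0,\Sigma)$, $\mathcal N(0,\mathcal C)$ and $\mathcal N(\mu,\mathcal C)$ are mutually contiguous. For large $C_0$ they give $\mathcal B$ probability tending to one. We also have, on $\mathcal B$,
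$$\Gamma_{x+h}^{-1}=\Gamma^{-1}-\Gamma^{-1}\Gamma_1(h)\Gamma^{-1}+O(n^{-2}),\tag{3.1}$$
and the derivative of the remainder is $O(n^{-2})$ as well.

We now construct $\zeta$. Let $\Xi$ be symmetric with zero diagonal and independent standard Gaussian entries above it. Let $\Omega$ be standard Gaussian on the skew-symmetric $d\times d$ matrices, and take $A,\Xi,\Omega$ independent. The role of $\Omega$ is to select the orthogonal transformation. We consider two noise matrices $E$:

- *graph noise*, $E=A+\eta\Xi-K^\circ$;
- *Gaussian noise*, $E_{ij}=\sqrt{v_{ij}}\,\Xi_{ij}$.

In both cases $Ez+z\Omega$ is centered with covariance $\Gamma_z$. Its density is denoted by $q_z$ for graph noise and by $\bar q_z$ for Gaussian noise. Put $M=K^\circ+E$ and
$$G(z)=Ez+z\Omega-s(z)=Mz-zz^\top z+z\big(\Omega-\operatorname{sk}(x^\top z)\big).$$
Let $\mathcal G$ be the event that $\|E\|\le n^{3/4}$ and $\big||E|-\sqrt{\operatorname{tr}V}\big|\le n^{3/4}$.

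**Proposition 3.4.** *On $\mathcal G$, the map $G$ has at most one zero $\zeta$ in $x+\mathcal B$, and $\zeta\zeta^\top$ is then the rank-$d$ spectral truncation of $M$. There is a constant $C_n$ such that, with*
$$\bar p(h)=C_n\det(z^\top z)^n\,\bar q_z(s(z)),\qquad z=x+h,$$
*the subprobability density of $\zeta-x$ is, uniformly on $\mathcal B$,*
$$(1+o(1))\,\bar p(h)\ \text{ for Gaussian noise},\qquad(1+o(1))\,\bar p(h)\Big(\frac{q_z(s(z))}{\bar q_z(s(z))}+o(1)\Big)\ \text{ for graph noise}.$$

*Proof.* For positive definite $B$ and skew-symmetric $\alpha$, pairing with $\alpha$ gives
$$|\operatorname{sk}(B\alpha)|\ge\lambda_{\min}(B)|\alpha|.\tag{3.2}$$
Suppose $G(z)=0$. Taking the skew part of $z^\top G(z)$ shows that $\Omega=\operatorname{sk}(x^\top z)$, and hence $Mz=zz^\top z$. The eigenvalues of $z^\top z$ are at least $\lambda_d(K)-C\sqrt n$, which exceeds $\lambda_{d+1}(M)$. So $zz^\top$ is the truncation of $M$. Moreover $|\Omega|\le C\sqrt n$, so $G'=-J+O(n^{3/4})$ on $x+\mathcal B$, and $G$ is injective there.

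The pair $e=(E,\Omega)$ has a smooth density $\pi$, and $G(z)$ is a surjective affine function of $e$. The coarea formula [3, 16] gives the density of $\zeta$ as
$$q_z(s(z))\;\mathbb E\big[1_{\mathcal G}\,|\det G'(z)|\ \big|\ G(z)=0\big],\tag{3.3}$$
with $\bar q_z$ in place of $q_z$ for Gaussian noise. Here conditioning means restricting $\pi$ to the affine subspace $\{G(z)=0\}$.

We first evaluate the determinant. At a zero,
$$-G'(z)k=kz^\top z-Mk+z\big(k^\top z+z^\top k+\operatorname{sk}(x^\top k)\big).$$
Multiplying on the right by $(z^\top z)^{-1}$ divides the determinant by $\det(z^\top z)^n$. The resulting operator is $R^{-1}J+\Delta_1+\Delta_2$, where
$$\Delta_1k=-Ek(z^\top z)^{-1},\qquad\|\Delta_2\|_1=O(n^{-1/2}).$$
The bound on $\Delta_2$ holds because $\|K^\circ\|_1\le2n$, because $(z^\top z)^{-1}-\Lambda^{-1}=O(n^{-3/2})$, and because the remaining term has bounded rank.

On $\mathcal G$ we have $\|\Delta_1\|=O(n^{-1/4})$, $\|\Delta_1\|_2=O(1)$, $\operatorname{tr}\Delta_1=0$ and $\operatorname{tr}\Delta_1^2=\operatorname{tr}V\operatorname{tr}\Lambda^{-2}+o(1)$. Since $\|J^{-1}R-I\|_1=O(1)$, the operator $J^{-1}R(\Delta_1+\Delta_2)$ differs from $\Delta_1$ by $o(1)$ in trace norm. Expanding the logarithm of the determinant to second order gives
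$$|\det G'(z)|=(1+o(1))\,C_n\det(z^\top z)^n,\qquad C_n=|\det R^{-1}J|\,e^{-\operatorname{tr}V\operatorname{tr}\Lambda^{-2}/2}.$$

It remains to remove the indicator from (3.3). Let $\mathcal G'$ be defined like $\mathcal G$ with halved thresholds. Concentration for convex Lipschitz functions [6] gives $\mathbb P(\mathcal G'^c)\le Ce^{-cn^{3/2}}$. The density $\pi$ is a mixture of Gaussian densities with covariance at least $\eta^2I$, so
$$\pi(e+\delta)+\pi(e-\delta)\ge\pi(e)\qquad\text{for }|\delta|\le\eta .$$
Integrate this over $e\in\mathcal G^c$ with $G(z)=0$, and over $\delta$ in the ball of radius $\eta$ normal to that subspace. This ball has volume at least $(\eta/n)^{nd}$, and $e\pm\delta\in\mathcal G'^c$. The singular values of $e\mapsto Ez+z\Omega$ exceed one, by Lemma 3.3(a). Hence
$$q_z(s(z))\,\mathbb P(\mathcal G^c\mid G(z)=0)\le2(n/\eta)^{nd}\,\mathbb P(\mathcal G'^c)\le e^{-n^{1.4}},$$
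and likewise for Gaussian noise. This is negligible compared with $\bar q_z(s(z))\ge e^{-Cn\log n}$. ∎

**Proposition 3.5.** *We have $\int|\bar p\,1_{\mathcal B}-\phi_{\mu,\mathcal C}|\to0$.*

*Proof.* We use Gaussian noise. With probability tending to one, $\mathcal G$ holds, $\|E\|\le3\sqrt n$ and $|\Omega|\le\sqrt n$. For large $C_0$ the map $h\mapsto h+J^{-1}G(x+h)$ is then a contraction of $\mathcal B$. So $\zeta$ exists, and $\int_{\mathcal B}\bar p\to1$.

On $\mathcal B$, the functions $n\log\det(z^\top z)$ and $\log\det\Gamma_z$ have first derivatives $O(\sqrt n)$ and second derivatives $O(1)$. Together with (3.1) this gives
$$\log\frac{\bar p(h)}{\phi_{0,\mathcal C}(h)}=\text{const}+\langle b_0,h\rangle+T(h)+r(h).\tag{3.4}$$
Here $|b_0|=O(\sqrt n)$, the function $r$ is $O(1)$-Lipschitz, and
$$T(h)=\tfrac12\langle\theta,\Gamma_1(h)\theta\rangle-\langle\theta,s_2(h)\rangle,\qquad\theta=\Gamma^{-1}Jh .$$

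Let $h\sim\mathcal N(0,\mathcal C)$. By (B.1), $r$ is constant up to $o_P(1)$. The cubic form $T$ is the sum of $\langle\mathbb E\nabla T,h\rangle$ and a third Wiener chaos. By Lemma 3.3(c), $|\mathbb E\nabla T|=O(\sqrt n)$ and the chaos has variance $O(n^2\cdot n^{-3})$. Thus (3.4) equals $\text{const}+\langle b,h\rangle+o_P(1)$, with $|b|=O(\sqrt n)$.

The right side of (3.4) is $O(\sqrt n)$-Lipschitz on $\mathcal B$. Applying (B.1) to a Lipschitz extension makes its exponential, without the constant, uniformly integrable. Since $\int_{\mathcal B}\bar p\to1$, we conclude that $\int|\bar p1_{\mathcal B}-\phi_{\mathcal Cb,\mathcal C}|\to0$.

To identify the mean, put $h=\zeta-x$ and $S=Ex+x\Omega$. The equation $G(\zeta)=0$ reads
$$Jh=S-s_0+Eh+h\Omega-s_2(h)-s_3(h).$$
Every term after $S$ is $O_P(\sqrt n)$, and $\|J^{-1}-R^{-1}\|_2=O(1/n)$. Hence $h=Ex\Lambda^{-1}+O_P(n^{-1/2})$ and $x^\top h=O_P(1)$. Substituting back,
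$$Jh=S-s_0+E^2x\Lambda^{-1}-x\Lambda^{-1}x^\top E^2x\Lambda^{-1}+O_P(1).$$
For deterministic unit vectors $a,a'$, the Poincaré inequality gives $a^\top(E^2-V)a'=O_P(\sqrt n)$. So for deterministic $u$ with $|u|=1$,
$$\langle u,Jh\rangle=\langle u,S+J\mu\rangle+O_P(1).$$
The left side is close in total variation to a normal variable with mean $\langle u,J\mathcal Cb\rangle$ and variance $\langle u,\Gamma u\rangle\asymp n$. The centered normal variable $\langle u,S\rangle$ has the same variance. Taking $u$ parallel to $J(\mathcal Cb-\mu)$ gives $|\mathcal Cb-\mu|=o(n^{-1/2})$. Now apply (B.2). ∎

The next result controls the large frequencies. It is the only place where (2.1) is used, and it is proved in Appendix A. Let $\mathcal M=\{\xi:|\xi|_\infty\le n^{-0.41}\}$.

**Proposition 3.6.** *Let $z=x+h^\circ$. With probability tending to one, uniformly over $p_{ij}\in[\varepsilon/2,1-\varepsilon/2]$, the measure*
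$$e^{-|\operatorname{sk}(z^\top\xi)|^2/2}\prod_{i<j}\big|1-p_{ij}+p_{ij}e^{\mathrm it_{ij}(\xi)}\big|\,e^{-\eta^2t_{ij}(\xi)^2/2}\;d\xi$$
*puts a fraction $1-o(1)$ of its mass on $\mathcal M$.*

**Proposition 3.7.** *Let $h=h^\circ$ and $z=x+h$. Then*
$$\frac{q_z(s(z))}{\bar q_z(s(z))}=\prod_i\big(1+H_i(h_i)\big)+o_P(1).$$

*Proof. Step 1: inversion.* Let $\theta=\Gamma_z^{-1}s(z)$. Exponential tilting by $\theta$ and Fourier inversion give
$$\frac{q_z(s(z))}{\bar q_z(s(z))}=\mathbb E\big[\Psi(\theta+\mathrm i\xi)\mid h\big],\qquad\xi\mid h\sim\mathcal N(0,\Gamma_z^{-1}),\tag{3.5}$$
where
$$\Psi(u)=\prod_{i<j}\mathbb E\exp\Big(t_{ij}(u)(A_{ij}-K_{ij})-\tfrac12K_{ij}(1-K_{ij})t_{ij}(u)^2\Big).$$
The expectation in (3.5) converges absolutely because $\eta>0$. Let $\tau'_{ij}$ be the fourth cumulant of $A_{ij}$. If $|u|_\infty\le2n^{-0.41}$, then
$$\Psi(u)=\exp\big(f_3(u)+f_4(u)+O(n^{-0.05})\big),\qquad f_3=\frac16\sum_{i<j}\tau_{ij}t_{ij}^3,\quad f_4=\frac1{24}\sum_{i<j}\tau'_{ij}t_{ij}^4 .$$

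*Step 2: reduction to independent rows.* By (3.1),
$$\theta=\Gamma^{-1}Jh+\Gamma^{-1}\big(s_0+s_2(h)-\Gamma_1(h)\Gamma^{-1}Jh\big)+O_P(1/n).$$
By Lemma 3.3(c), the middle term has mean $O(n^{-1/2})$ and deviates from its mean by $O_P(1/n)$. Put $\theta^\circ=D^{-1}Rh\sim\mathcal N(0,D^{-1})$. Then $\Gamma^{-1}Jh=(I+B_1)\theta^\circ$ with $\|B_1\|_2=O(1)$.

Represent $\xi$ as $\Gamma_z^{-1/2}D^{1/2}\xi^\circ$, where $\xi^\circ$ is an independent copy of $\theta^\circ$. Lemma 3.3(c) gives $\|\Gamma_z-\Gamma\|_2=O_P(\sqrt n)$. By (B.2), $\xi=(I+B_2)\xi^\circ+O_P(1/n)$, where $B_2=\Gamma^{-1/2}D^{1/2}-I$ has $\|B_2\|_2=O(1)$. Altogether,
$$\theta+\mathrm i\xi=w+\delta+O_P(1/n),\qquad w=\theta^\circ+\mathrm i\xi^\circ,\qquad\delta=\delta_0+B_1\theta^\circ+\mathrm iB_2\xi^\circ,$$
with $\delta_0$ deterministic and $|\delta_0|=O(n^{-1/2})$.

In particular $|\delta|=O_P(n^{-1/2})$. With probability tending to one, all rows of $w$, $\theta$ and $\xi$ have norm at most $n^{-1/2}\log n$. The rows of $w$ are independent, and the law of each is invariant under multiplication by complex numbers of modulus one.

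*Step 3: the exponent.* We claim that
$$(f_3+f_4)(\theta+\mathrm i\xi)=\sum_ic_i(w_i)+o_P(1).\tag{3.6}$$
Write $t_{ij}(\theta+\mathrm i\xi)=a_{ij}+b_{ij}+b'_{ij}+e_{ij}$, where
$$a_{ij}=w_i\cdot x_j+w_j\cdot x_i,\qquad b_{ij}=w_i\cdot h_j+w_j\cdot h_i,\qquad b'_{ij}=\delta_i\cdot x_j+\delta_j\cdot x_i .$$
As arrays, $|a|=O_P(\sqrt n)$, $|b|+|b'|=O_P(1)$ and $|e|=O_P(n^{-1/2})$. The largest entries of $a$ and $t$ are $O_P(n^{-1/2}\log n)$. By Cauchy–Schwarz, the left side of (3.6) is
$$\sum_{i<j}\Big(\tfrac16\tau_{ij}a_{ij}^3+\tfrac12\tau_{ij}a_{ij}^2b_{ij}+\tfrac12\tau_{ij}a_{ij}^2b'_{ij}+\tfrac1{24}\tau'_{ij}a_{ij}^4\Big)+o_P(1).$$

The first of these four sums equals
$$\sum_ic_i(w_i)+\tfrac12\sum_{i\ne j}\tau_{ij}(w_i\cdot x_j)^2(w_j\cdot x_i).$$
The terms of the double sum are orthogonal by phase invariance, so its second moment is $O(1/n)$.

The variables $h$ and $\delta$ are affine in $(w,\bar w)$. Every monomial in the other three sums therefore has more factors from $w$ than from $\bar w$, and so has mean zero. The second and fourth sums have gradients with bounded second moment, hence variance $O(1/n)$ by (B.1). The third is $\langle\mathbf g(w),\delta\rangle$, where $\mathbf g(w)_i=\frac12\sum_{j\ne i}\tau_{ij}a_{ij}^2x_j$. We have $\mathbb E\mathbf g=0$ and $\|\mathbf g'(w)\|\le Cn|w|_\infty$, so its variance tends to zero by (B.3). This proves (3.6).

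*Step 4: integration.* The $c_i=c_i(w_i)$ are independent and of order $n^{-1/2}$. They satisfy $\mathbb Ec_i=\mathbb Ec_i^2=0$ and $\mathbb E[c_i\mid h]=H_i(h_i)$. Put
$$U=1\{|\xi^\circ|_\infty\le n^{-1/2}\log n\}\exp\sum_ic_i .$$
By (3.6), $1_{\mathcal M}(\xi)\Psi(\theta+\mathrm i\xi)-U=o_P(1)$. By conditional independence,
$$\mathbb E[U\mid h]=\prod_i\Big(1+H_i+\tfrac12\mathbb E[c_i^2\mid h]+O(n^{-3/2}\log^9n)\Big)=\prod_i(1+H_i)+o_P(1),$$
since $\sum_i\mathbb E[c_i^2\mid h]$ is centered with variance $O(1/n)$. The same expansion gives $\mathbb E[|U|^2\mid h]=O_P(1)$.

We need the corresponding bound for $1_{\mathcal M}\Psi$. Given $h$, the function $\operatorname{Re}f_3(\theta+\mathrm i\xi)$ is a constant minus $\frac12\sum_{i<j}\tau_{ij}t_{ij}(\theta)t_{ij}(\xi)^2$. This quadratic form in $\xi$ has operator norm $O(n|\theta|_\infty)=o(n)$ and Hilbert–Schmidt norm $O(n)$. The function $\operatorname{Re}f_4(\theta+\mathrm i\xi)$ is $O(n^{0.27})$-Lipschitz on the convex set $\mathcal M$.

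By (B.1), $\operatorname{Re}(f_3+f_4)$ agrees on $\mathcal M$ with a function of $h$ plus a variable with bounded conditional exponential moments. By (3.6), that function of $h$ is $O_P(1)$. Hence $\mathbb E[1_{\mathcal M}|\Psi|^2\mid h]=O_P(1)$, and it follows that
$$\mathbb E[1_{\mathcal M}\Psi\mid h]=\mathbb E[U\mid h]+o_P(1).$$

Finally, $|\Psi(\theta+\mathrm i\xi)|e^{-\langle\xi,\Gamma_z\xi\rangle/2}d\xi$ is proportional to the measure of Proposition 3.6, with $p_{ij}=K_{ij}+o(1)$ the tilted edge probabilities. So $\mathbb E[1_{\mathcal M^c}|\Psi|\mid h]=o_P(1)$, and (3.5) gives the result. ∎

*Proof of Theorem 3.2.* Take $\zeta$ from Proposition 3.4 with graph noise. Where it is undefined, use an independent copy of $x+h^\circ$. Let $p_0$ be the subprobability density in that proposition. Put $H(h)=\sum_iH_i(h_i)$ and $\sigma^2=\operatorname{Var}H(h^\circ)=O(1)$. Propositions 3.4, 3.5 and 3.7 give
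$$\frac{p_0}{\phi_{\mu,\mathcal C}}=\prod_i(1+H_i)+o_P(1)=e^{H-\sigma^2/2}+o_P(1)\tag{3.7}$$
under $\mathcal N(0,\Sigma)$, and by contiguity also under $\mathcal N(\mu,\mathcal C)$.

By (B.2), the latter law is that of $h^\circ+\delta$, where $\delta=\mu+Bh^\circ$ and $\|B\|_2=O(1)$. Since $\|\nabla^2H(h)\|\le Cn|h|_\infty$,
$$H(h^\circ+\delta)=H(h^\circ)+\langle\nabla H(h^\circ),\delta\rangle+o_P(1).$$
The gradient $\nabla H$ is even and centered, so the middle term has mean zero. It is $o_P(1)$ by (B.3). Lyapunov's central limit theorem applies to $H(h^\circ)$.

Thus, along any subsequence on which $\sigma$ converges, the left side of (3.7) converges in law under $\mathcal N(\mu,\mathcal C)$ to a positive variable with mean one. Its own mean is $\int p_0\le1$. Fatou's lemma now shows that $\int p_0\to1$ and that $p_0/\phi_{\mu,\mathcal C}$ is uniformly integrable.

For every integer $k\ge1$ we have $\mathbb E(1+H_i(h_i^\circ))^{2k}\le1+C_k/n$. By (B.2) and Hölder's inequality, $\prod_i(1+H_i)$ is also uniformly integrable under $\mathcal N(\mu,\mathcal C)$. So the first equality in (3.7) holds in $L^1$. Since $\int|p-p_0|\to0$, the theorem follows. ∎

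*Proof of Theorem 3.1.* By Lemma 2.2 we may assume that $K$ is regular. We have just shown that, with probability tending to one, $\zeta\zeta^\top$ is the rank-$d$ truncation of $A+\eta\Xi$. The spectral gap has order $n$, so the Davis–Kahan theorem gives $\|\zeta\zeta^\top-ZZ^\top\|=O_P(\eta\sqrt n)$. By [21, Lemma A.1],
$$\min_W|ZW-\zeta|\le\sqrt d\,\|\zeta\zeta^\top-ZZ^\top\|\,\frac{\|Z\|+\|\zeta\|}{\lambda_d(\zeta\zeta^\top)}=O_P(\eta).$$
This is (a). Part (b) follows from the limit of (3.7) and Le Cam's first lemma [22, Lemma 6.4].

For (c), let $L=p/\phi_{0,\Sigma}$ and $g=\Sigma^{-1/2}h^\circ$. Then $L(h^\circ)$ is uniformly integrable, and
$$\log L(h^\circ)=H(h^\circ)+\langle a,g\rangle+\langle g,Bg\rangle+\text{const}+o_P(1),$$
with $B$ symmetric and $|a|+\|B\|_2=O(1)$. Resample the first $m$ rows of $g$. The first three terms change by a variable whose second moment is at most
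$$C\sum_{i\le m}\Big(\frac1n+|a_i|^2+\sum_j|B_{ij}|^2\Big).$$
By exchangeability of the latent positions, this has expectation $O(m/n)$ on the event that $K$ is regular. So $L$ changes by $o(1)$ in $L^1$. Its conditional expectation given the latent positions and the first $m$ rows therefore tends to one in $L^1$, which is (c). ∎

## 4. Vertex classification with an arbitrary rule

Now let $\mathcal X\subset\mathbb R^d$ and $\kappa(y,y')=y\cdot y'$, and assume (A1). Every kernel of rank $d$ takes this form in terms of its feature map. We may choose $x=X$, the matrix of latent positions. With $\Delta=\mathbb EX_1X_1^\top$, the covariance in the central limit theorem of [1] is
$$\Sigma_F(y)=\Delta^{-1}\,\mathbb E\big[(y\cdot X_1)(1-y\cdot X_1)X_1X_1^\top\big]\,\Delta^{-1}.$$
For independent standard Gaussian vectors $g_i$, put
$$X_i^*=X_i+n^{-1/2}\Sigma_F(X_i)^{1/2}g_i .$$
The pairs $(X_i^*,Y_i)$ are i.i.d.

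**Theorem 4.1.** *(a) If $F$ satisfies Cramér's condition, the laws of $(\zeta_i,Y_i)_{i\le n}$ and $(X_i^*,Y_i)_{i\le n}$ are mutually contiguous.*

*(b) If $F$ has a density, then on an enlarged probability space there is a matrix $\widetilde X$ such that the pairs $(\widetilde X_i,Y_i)$ are i.i.d. with the law of $(X_1^*,Y_1)$, and*
$$\min_W|ZW-\widetilde X|=O_P\big(e^{-n^{1/100}}\big).$$

*(c) Suppose in addition that each class-conditional density $f$ has finite Fisher information, that is, $\sqrt f\in H^1(\mathbb R^d)$. Then (b) holds with the pairs $(\widetilde X_i,Y_i)$ i.i.d. with the law of $(X_1,Y_1)$.*

The unidentifiable matrix $W$ can be removed by a random rotation. Let $O$ be an independent Haar orthogonal matrix, and let $\lfloor\cdot\rfloor_b$ round every entry to $b$ binary places.

**Corollary 4.2.** *In the setting of Theorem 4.1(c), for any $b=b_n\le n^{1/101}$,*
$$d_{\mathrm{TV}}\Big(\operatorname{Law}\big(\lfloor ZO\rfloor_b,Y\big),\ \operatorname{Law}\big(\lfloor XO\rfloor_b,Y\big)\Big)\longrightarrow0 .$$

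Run Algorithm 1 on these coordinates with any sequence of rules, such as nearest neighbors, trees, neural networks or minimization of the 0–1 loss. The rules may be tuned in any way on the data. The trained classifier and the set of misclassified vertices then have asymptotically the same joint law as if the latent positions had been observed.

Consistency, rates in probability and limit distributions all carry over. This includes fast rates under low-noise conditions, which [21, Section 5] suggested might be masked by the embedding error. The same holds for the level and power of any test.

**Remark.** The error in Theorem 4.1 cannot be made as small as $e^{-n}$ when $F$ has a bounded density. The embedding takes at most $2^{n^2/2}$ values up to rotation, and the $e^{-n}$-neighborhood of each orbit has probability at most $e^{-dn^2+O(n)}$ for an i.i.d. sample. Some smoothness is also needed in (c). If $F$ is uniform on an interval, then by (b) order $\sqrt n$ rows fall at least $n^{-1/2}$ outside it.

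The proof of Theorem 4.1 has two ingredients. The dependence between the rows is carried by finitely many normalized sums, and it becomes invisible once the latent positions are hidden. In addition, centered noise of size $n^{-1/2}$ changes a smooth density too little to be detected from $n$ observations.

Let $\mathcal L(X,g)$ be the ratio of the conditional densities of $\zeta$ and $X^*$ given $X$, evaluated at $X^*$.

**Lemma 4.3.** *Under Cramér's condition, $\mathcal L$ is uniformly integrable and*
$$\mathcal L=e^{Q(T_n)}+o_P(1),\qquad T_n=n^{-1/2}\sum_i\varphi(X_i,g_i).$$
*Here $Q$ is a fixed polynomial, and $\varphi$ is a fixed, centered, continuous function with values in a Euclidean space, polynomial in its second argument.*

*Proof.* Cramér's condition makes $\Delta$ invertible, so (A1)–(A3) hold. By (B.2), changing $D$, $\Gamma$ or $J$ by $o(n)$ in Hilbert–Schmidt norm changes our Gaussian laws by $o(1)$ in total variation. We may therefore drop $\eta$ and the diagonal corrections from these operators. After this change two things hold.

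- The $(i,j)$ blocks of $\Gamma-D$ and $J-R$ are fixed polynomials in $(X_i,X_j)$.
- $n\Sigma_i$ is a smooth function of $X_i$ and of the vector $\hat\vartheta$ of empirical moments of order at most four. At the population moments $\vartheta$ it equals $\Sigma_F(X_i)$.

Since $\hat\vartheta-\vartheta=O_P(n^{-1/2})$, (B.2) shows that $(X,X+h^\circ)$ and $(X,X^*)$ are mutually contiguous. Together with Theorem 3.1(b), this gives uniform integrability. Let $\phi^*$ be the conditional density of $h=X^*-X$. By Theorem 3.2,
$$\mathcal L=\frac{\phi_{0,\Sigma}(h)}{\phi^*(h)}\cdot\frac{\phi_{\mu,\mathcal C}(h)}{\phi_{0,\Sigma}(h)}\cdot\prod_i(1+H_i(h_i))+o_P(1).$$
We show that the logarithm of each factor has the required form.

For the first factor, expand to second order in $\hat\vartheta-\vartheta$. Up to $o_P(1)$, the result is the inner product of $\sqrt n(\hat\vartheta-\vartheta)$ with a normalized sum of centered scores, plus a fixed quadratic form in $\sqrt n(\hat\vartheta-\vartheta)$.

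For the second factor, call $u=u(X)\in\mathbb R^{n\times d}$ *convergent* if $\max_i|\sqrt n\,u_i-\bar u(X_i)|=o_P(1)$ for a fixed continuous $\bar u$. Inner products of convergent arrays converge in probability to constants. Real powers of $D/n$, $R/n$ and $n\Sigma$ preserve convergent arrays.

The operators $(\Gamma-D)/n$ and $(J-R)/n$ are sums of a bounded number of tensor products of convergent arrays. By the Woodbury identity, so are $\Sigma^{-1/2}\mathcal C\Sigma^{-1/2}-I$ and $\Sigma^{1/2}\mathcal C^{-1}\Sigma^{1/2}-I$, and $\Sigma^{-1/2}\mu$ is convergent. The finite matrices inverted in that identity have bounded inverses by Lemma 3.3(a), so their limits are invertible. The ratio $\det\mathcal C/\det\Sigma$ likewise converges to a positive constant.

The logarithm of the second factor is thus a polynomial, with convergent coefficients, in finitely many variables
$$\langle u,\Sigma^{-1/2}h\rangle=n^{-1/2}\sum_i\bar u(X_i)\cdot g_i+o_P(1).$$

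For the third factor, $\sqrt nH_i(h_i)$ is an odd cubic polynomial in $g_i$. Its coefficients depend only on $X$ and approach fixed continuous functions of $X_i$, uniformly in $i$. Replacing the coefficients by their limits changes $\sum_iH_i$ by a conditionally centered variable with conditional variance $o_P(1)$. Finally, $\sum_iH_i^2$ converges to a constant. ∎

**Lemma 4.4.** *If $F$ has a density, the total variation distance between $(X_1^*,Y_1,g_1)$ and $(X_1,Y_1,g_1)$ tends to zero. Under the hypothesis of Theorem 4.1(c), the squared Hellinger distance between $(X_1^*,Y_1)$ and $(X_1,Y_1)$ is $o(1/n)$.*

*Proof.* Condition on the label, let $f$ be the latent density, and put $\sigma=n^{-1/2}$. Extend $\Sigma_F^{1/2}$ from $\mathcal X$ to a smooth, compactly supported function on $\mathbb R^d$, and let $b_g(y)=\Sigma_F(y)^{1/2}g$. For fixed $g$ and small $\sigma$, the map $y\mapsto y+\sigma b_g(y)$ is a diffeomorphism tending to the identity in $C^1$. The image density $f_{\sigma,g}$ therefore tends to $f$ in $L^1$. Dominated convergence gives the first claim.

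For the second, condition on $|g|\le n^{1/4}$. The complement has exponentially small probability, and $g$ remains centered. Let $\varrho=\sqrt f\in H^1$. By the change of variables formula,
$$\sigma^{-1}\big(\sqrt{f_{\sigma,g}}-\varrho\big)\longrightarrow-b_g\cdot\nabla\varrho-\tfrac12\varrho\operatorname{div}b_g=:g\cdot a\qquad\text{in }L^2(\mathbb R^d).$$
The left side has norm at most $C|g|$, so the convergence also holds in mean square over $g$.

By the triangle inequality in $L^2$ of the law of $g$,
$$(\mathbb E_gf_{\sigma,g})^{1/2}=\big(\varrho^2+\sigma^2\mathbb E(g\cdot a)^2\big)^{1/2}+o(\sigma)\qquad\text{in }L^2(\mathbb R^d).$$
The first term on the right differs from $\varrho$ by at most $\min(\sigma|a|,\sigma^2|a|^2/\varrho)$. Since $a=0$ almost everywhere on $\{\varrho=0\}$, this difference is $o(\sigma)$ in $L^2$ by dominated convergence. ∎

*Proof of Theorem 4.1.* Part (a) follows from Lemma 4.3.

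In (b), Cramér's condition holds by the Riemann–Lebesgue lemma. For each $i$, draw $(X_i',g_i')$ from the conditional law of $(X_i,g_i)$ given $(X_i^*,Y_i)$. Conditionally on $(X_i^*,Y_i)$, couple $g_i'$ maximally with a standard Gaussian vector $g_i''$. Use fresh randomness for these draws, independently over $i$.

Both $(X',g')$ and $(X,g'')$ have the law of $(X,g)$. Lemma 4.4 gives $\mathbb P(g_i'\ne g_i'')\to0$, and $|X_i'-X_i|\le Cn^{-1/2}(|g_i|+|g_i'|)$. The summands of $T_n$ are centered and independent, so
$$\mathbb E\big|T_n(X',g')-T_n(X,g'')\big|^2=\mathbb E\big|\varphi(X_1',g_1')-\varphi(X_1,g_1'')\big|^2\longrightarrow0 .$$
By Lemma 4.3, $\mathcal L(X',g')-\mathcal L(X,g'')\to0$ in $L^1$.

Take conditional expectations given $(X,Y,g)$. The first term becomes $\mathbb E[\mathcal L\mid X^*,Y]$, the likelihood ratio of $(\zeta,Y)$ to $(X^*,Y)$. The second becomes $1$. So the total variation distance between these two laws tends to zero.

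A maximal coupling, conditional on $Y$, gives $\widetilde X$ with the required law and $\mathbb P(\widetilde X=\zeta)\to1$. Theorem 3.1(a) completes the proof of (b).

For (c), Lemma 4.4 and subadditivity of the squared Hellinger distance over products give $d_{\mathrm{TV}}((X^*,Y),(X,Y))\to0$. The same coupling then applies. ∎

*Proof of Corollary 4.2.* Take $\widetilde X$ and the minimizing $W$ from Theorem 4.1(c). The pairs $(ZO,Y)$ and $(ZWO,Y)$ have the same law, as do $(XO,Y)$ and $(\widetilde XO,Y)$. With probability tending to one, $|ZWO-\widetilde XO|\le n\eta$.

The latent density has an integrable gradient, so its one-dimensional marginals are uniformly bounded. The probability that some entry of $\widetilde XO$ lies within $n\eta$ of a rounding boundary is therefore $O(n^22^b\eta)=o(1)$. So the two rounded matrices agree with probability tending to one. ∎

## 5. Conclusions

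For a general positive definite link, the adjacency spectral embedding is, up to rotation and a stretched exponentially small error, contiguous to kernel principal components with independent Gaussian errors. For a link of finite rank with smooth latent densities, it is in the same sense an i.i.d. sample from the latent distribution. In that setting a classification rule needs no separate analysis for graphs.

The i.i.d. conclusion is proved only for finite rank. In infinite rank the kernel principal components themselves depend on the whole latent sample, and Theorem 3.1 leaves that dependence in place.

We have not treated sparse graphs, indefinite links, growing dimension, or lattice distributions such as those of stochastic block models. The optimal error in Theorem 4.1 is also open. For bounded densities it lies between $e^{-n}$ and $e^{-n^{1/100}}$.

## Appendix A: Additional proofs

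*Proof of Lemma 2.2.* We use two facts from [21, Theorem B.2 and equation (3.8)]. First, $\lambda_j(K)/n\to\lambda_j$ in probability. Second, after an orthogonal transformation, $\sum_i|x_i-\Phi_d(X_i)|^2=O_P(1)$. The first fact gives the gap condition. It also gives (2.1) for $|u|\le1$, since then $[u\cdot x_i]=|u\cdot x_i|$.

Condition (A3) implies $\sup_{|u|\ge1}|\mathbb Ee^{\mathrm iu\cdot\Phi_d(X_1)}|<1$. As $[t]^2\ge2(1-\cos t)$, the mean of $[u\cdot\Phi_d(X_1)]^2$ is bounded below on $|u|\ge1$. Hoeffding's inequality and a net of polynomial size give the same for the empirical mean on $1\le|u|\le n^{(1-\gamma)/2}$. Replacing $\Phi_d(X_i)$ by $x_i$ changes its square root by $O_P(|u|/\sqrt n)=o_P(1)$. ∎

*Proof of Lemma 3.3.* (a) The claims for $R$ and $D$, and all the upper bounds, are immediate. For $\Gamma_z$, use the identity
$$\sum_{i<j}t_{ij}(\theta)^2=|\theta z^\top|^2+\operatorname{tr}\big((z^\top\theta)^2\big)-2\sum_i(\theta_i\cdot z_i)^2 .$$
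Since $\operatorname{tr}B^2\ge-|\operatorname{sk}B|^2$, it gives
$$\sum_{i<j}t_{ij}(\theta)^2+|\operatorname{sk}(z^\top\theta)|^2\ge cn|\theta|^2.\tag{A.1}$$

In $J$ we may replace $K^\circ$ by $K$, at a cost of at most one in norm. The modified operator preserves $\{h:x^\top h=0\}$. There it equals $h\mapsto h\Lambda-Kh$, which is bounded below by $\varepsilon n$. On the orthogonal complement it maps $xa$ to $xy$, where $y=(a+a^\top)\Lambda+\operatorname{sk}(\Lambda a)$.

Now $\operatorname{sk}(\Lambda y)=\operatorname{sk}(\Lambda\operatorname{sk}(\Lambda a))$, so (3.2) gives $|\operatorname{sk}(\Lambda a)|\le C|y|$. Hence $|a+a^\top|\le C|y|/n$. A second use of (3.2) gives $|\operatorname{sk}a|\le C|y|/n$.

(b) The entries of $\Gamma-D$ are bounded. The operator $J-R$ is the sum of $-K^\circ$, which has trace norm $O(n)$, and an operator of bounded rank and norm $O(n)$. The other claims follow from these bounds and (a).

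(c) We can write $\Gamma_z=T_z^\top T_z$, where $T_z$ is linear in $z$ and $\|T_z\|\le C|z|$. This and the formulas for $s_2$ and $s_3$ give the operator norms. Each of $\langle\theta,s_2(h)\rangle$ and $\langle\theta,\Gamma_1(h)\theta\rangle$ is a sum over pairs $(i,j)$ of boundedly many monomials, each involving variables from both rows $i$ and $j$ and no others. So there are $O(n^2)$ nonzero coefficients, all bounded. ∎

Proposition 3.6 needs two lemmas. Put $\Theta=\eta^{-2}$.

**Lemma A.1.** *With probability tending to one, $z=x+h^\circ$ lies in $x+\mathcal B$ and satisfies*
$$\Big(\frac1n\sum_i[u\cdot z_i]^2\Big)^{1/2}\ge\min(c|u|,n^{-\gamma})\qquad\text{for all }|u|\le\Theta^5.\tag{A.2}$$

*Proof.* For $|u|\le n^{(1-\gamma)/2}$ this follows from (2.1), since replacing $x$ by $z$ changes the left side by at most $C_0|u|/\sqrt n$.

For larger $|u|$, the variables $u\cdot z_i$ are independent Gaussians with variance at least $cn^{-\gamma}$. Each $[u\cdot z_i]^2$ therefore has mean at least $cn^{-\gamma}$. By Hoeffding's inequality, their average falls below half this value with probability at most $\exp(-cn^{1-2\gamma})$. Take a union bound over a $1/n$-net, which has $\exp(O(n^\gamma))$ points. ∎

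All the $t_{ij}(\xi)$ vanish when $\xi=z\alpha$ with $\alpha$ skew-symmetric. The next lemma shows that these are essentially the only frequencies for which most $t_{ij}$ are close to $2\pi\mathbb Z$. We repeatedly use the fact that $\sum_iz_iz_i^\top\succeq cnI$ even after $o(n)$ rows are deleted.

**Lemma A.2.** *Let $z\in x+\mathcal B$ satisfy (A.2). If $|\xi|\le\Theta$ and $\sum_{i<j}[t_{ij}(\xi)]^2\le n^{1+2\gamma}$, then there is a skew-symmetric $\alpha$ with*
$$\sum_i\min\big(|\xi_i-(z\alpha)_i|^2,1\big)\le Cn^{15\gamma}.$$

*Proof.* For $a,u\in\mathbb R^d$ define
$$N(a,u)=\Big(\frac1n\sum_i[\xi_i\cdot a+z_i\cdot u]^2\Big)^{1/2}.$$
This function is even and subadditive, and $\sum_jN(z_j,\xi_j)^2\le Cn^{2\gamma}$. So the set $I=\{j:N(z_j,\xi_j)\le n^{3\gamma-1/2}\}$ omits at most $Cn^{1-4\gamma}$ indices. By (A.2), the average of $[u\cdot z_j]^2$ over $j\in I$ is at least $n^{-2\gamma}/2$ whenever $1\le|u|\le\Theta^5$.

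*Step 1: short signed sums are dense.* Let $k=\lceil n^{4\gamma}\rceil$. Consider a random walk whose step is $0$ with probability $1/2$, and otherwise $\pm z_j$ with a uniform sign and a uniform $j\in I$. The characteristic function $\chi$ of a step is nonnegative. It satisfies $\chi(u)\ge1-C|u|^2$ everywhere, and $\chi(u)\le1-cn^{-2\gamma}$ for $1\le|u|\le\Theta^5$.

Add an independent $\mathcal N(0,\Theta^{-8}I)$ vector to the position after $k$ steps. The density of the sum at a point $a$ with $|a|\le1$ is
$$\frac1{(2\pi)^d}\int\cos(u\cdot a)\chi(u)^ke^{-|u|^2/(2\Theta^8)}du\ \ge\ ck^{-d/2}-C\Theta^{5d}\big(e^{-cn^{2\gamma}}+e^{-\Theta^2/4}\big)\ \ge\ \tfrac c2k^{-d/2}.$$
If no position of the walk were within $\Theta^{-2}$ of $a$, this density would be at most $\Theta^{4d}e^{-\Theta^4/2}$. Hence $a$ is within $\Theta^{-2}$ of a signed sum of at most $k$ vectors $z_j$ with $j\in I$.

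Let $u(a)$ be the corresponding signed sum of the $\xi_j$. By subadditivity,
$$|u(a)|\le k\Theta,\qquad N(a,u(a))\le\beta:=2n^{7\gamma-1/2}.$$

*Step 2: linearization.* Fix a coordinate vector $e$ and put $u_l=u(2^{-l}e)$ for $l\ge0$. Then $N(0,u_l-2u_{l+1})\le3\beta<n^{-\gamma}$, so (A.2) gives $|u_l-2u_{l+1}|\le C\beta$. By induction $|u_l-2^{-l}u_0|\le C\beta$. Therefore $N(2^{-l}e,2^{-l}u_0)\le C\beta$ for every $l$.

Let $y_i=\xi_i\cdot e+z_i\cdot u_0$, so that $|y_i|\le\Theta^2$. The least $l\ge0$ with $2^{-l}|y_i|\le2$ satisfies $l\le Cn^\gamma$ and $[2^{-l}y_i]\ge\min(|y_i|,1)$. Summing over $l\le Cn^\gamma$ gives
$$\sum_i\min(y_i^2,1)\le Cn^{1+\gamma}\beta^2\le Cn^{15\gamma}.$$
Doing this for each coordinate produces a $d\times d$ matrix $U$, with $|U|\le Ck\Theta$, such that
$$\sum_i\min\big(|(\xi+zU)_i|^2,1\big)\le Cn^{15\gamma}.$$

*Step 3: skew-symmetry.* Put $P=U+U^\top$. Since $z_i^\top Pz_j=t_{ij}(\xi+zU)-t_{ij}(\xi)$, we have $\sum_jN(0,Pz_j)^2\le Cn^{15\gamma}$. By (A.2), after deleting at most $Cn^{17\gamma}$ indices, $\sum_j|Pz_j|^2\le Cn^{15\gamma}$. Thus $|zP|^2\le Cn|P|^2\le Cn^{15\gamma}$, and $\alpha=-\operatorname{sk}U$ has the required property. ∎

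*Proof of Proposition 3.6.* Let $z$ be as in Lemma A.1. Put
$$\omega(t)=[t]^2+\eta^2t^2,\qquad\chi_{ij}(t)=\max\big(|1-p_{ij}+p_{ij}e^{\mathrm it}|,\tfrac12\big)e^{-\eta^2t^2/2}.$$
Then $e^{-C\omega}\le\chi_{ij}\le e^{-c\omega}$ and $\omega(s+t)\le2\omega(s)+2\omega(t)$. The measure
$$e^{-|\operatorname{sk}(z^\top\xi)|^2/2}\prod_{i<j}\chi_{ij}(t_{ij}(\xi))\,d\xi\tag{A.3}$$
dominates the one in the proposition and agrees with it on $\mathcal M$. Let $\nu$ be (A.3) normalized to a probability measure. It suffices to prove $\nu(\mathcal M)\to1$.

*Most rows are small.* Let $\mathcal E(\xi)=\sum_{i<j}\omega(t_{ij}(\xi))+|\operatorname{sk}(z^\top\xi)|^2$. By (A.1),
$$c\eta^2n|\xi|^2\le\mathcal E(\xi)\le Cn|\xi|^2 .$$
The total mass of (A.3) is therefore at least $e^{-Cn\log n}$, while its mass on $\{\mathcal E>n^{1+2\gamma}\}$ is at most $\exp(-cn^{1+2\gamma}+Cn^{1+\gamma})$. So $\mathcal E\le n^{1+2\gamma}$ with $\nu$-probability tending to one.

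On that event $\eta^2|\xi|^2\le Cn^{2\gamma}$, so Lemma A.2 supplies a matrix $\alpha$. All but $o(n)$ rows of $\xi-z\alpha$ have norm at most one, which implies $|z\alpha|^2\le C(|\xi|^2+n)$. With $r(u)=\min(|u|^2,1)+\eta^2|u|^2$, we obtain
$$\sum_jr\big(\xi_j-(z\alpha)_j\big)\le n^{0.16}.\tag{A.4}$$

*No row is exceptional.* Let $\mathcal A_i$ be the event that some skew-symmetric $\alpha$ satisfies both
$$\sum_{j\ne i}r\big(\xi_j-(z\alpha)_j\big)\le n^{0.16}\qquad\text{and}\qquad|\xi_i-(z\alpha)_i|>n^{-0.415}.$$
This event and the product in (A.3) are invariant under the translations $\xi\mapsto\xi+z\alpha'$, with $\alpha'$ skew-symmetric. By (3.2), the first factor of (A.3) has the same finite integral over every orbit of these translations. This remains true if row $i$ is omitted from $z^\top\xi$. We may therefore omit it when computing $\nu(\mathcal A_i)$.

Having done so, condition on $(\xi_j)_{j\ne i}$. We may assume that some $\alpha_0$ satisfies the first inequality defining $\mathcal A_i$. Any other such $\alpha$ has $|\alpha-\alpha_0|\le Cn^{-0.42}$, as one sees from the rows on which both differences have norm less than one. So on $\mathcal A_i$, the vector $u=\xi_i-(z\alpha_0)_i$ has $|u|\ge n^{-0.415}/2$.

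Now $t_{ij}(\xi)=u\cdot z_j+(\xi_j-(z\alpha_0)_j)\cdot z_i$. Put $\mathcal W(u)=\sum_{j\ne i}\omega(u\cdot z_j)$. The unnormalized conditional density of $u$ lies between
$$\exp\big(-C\mathcal W(u)-Cn^{0.16}\big)\qquad\text{and}\qquad\exp\big(-c\mathcal W(u)+Cn^{0.16}\big).$$
We always have $\mathcal W(u)\le Cn|u|^2$. For $|u|\ge n^{-0.415}/2$ we have
$$\mathcal W(u)\ge cn^{0.17}+cn\eta^2|u|^2 .$$
This follows from (A.2) when $|u|\le\Theta^5$, and from the term $\eta^2t^2$ of $\omega$ otherwise. Therefore
$$\nu(\mathcal A_i)\le C\eta^{-d}\exp\big(Cn^{0.16}-cn^{0.17}\big)=o(1/n).$$

With $\nu$-probability tending to one, then, the matrix $\alpha$ in (A.4) satisfies $|\xi-z\alpha|_\infty\le n^{-0.415}$. By (3.2),
$$cn|\alpha|\le|\operatorname{sk}(z^\top\xi)|+|z|\,|\xi-z\alpha|\le Cn^{0.585}.$$
Hence $|\xi|_\infty\le Cn^{-0.415}$, and $\xi\in\mathcal M$. ∎

## Appendix B: Gaussian estimates

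In this appendix $w$ is a centered real Gaussian vector of any dimension, with covariance at most $(C/n)I$.

**(B.1)** The Poincaré inequality gives $\operatorname{Var}f(w)\le(C/n)\,\mathbb E|\nabla f(w)|^2$. Suppose that $f$ is $O(\sqrt n)$-Lipschitz, or is a quadratic form with operator norm $o(n)$ and Hilbert–Schmidt norm $O(n)$. Then $\mathbb Ee^{a(f(w)-\mathbb Ef(w))}=O(1)$ for every fixed real $a$. See [6].

**(B.2)** Let $\mathcal C_1,\mathcal C_2$ have spectra in $[c/n,C/n]$. Then
$$\|\mathcal C_1^{1/2}-\mathcal C_2^{1/2}\|_2\le C'\sqrt n\,\|\mathcal C_1-\mathcal C_2\|_2,$$
and for some $a>0$ depending only on $c$ and $C$,
$$\log\int\phi_{\mu,\mathcal C_1}^{1+a}\,\phi_{0,\mathcal C_2}^{-a}\le C'\big(n|\mu|^2+n^2\|\mathcal C_1-\mathcal C_2\|_2^2\big).$$
The first inequality follows from the Sylvester equation for the difference of the square roots. The second follows by simultaneous diagonalization. The two laws are thus mutually contiguous if the right side is bounded, and their total variation distance tends to zero if it tends to zero.

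**(B.3)** Let $\mathbf g$ be a real or complex polynomial vector field with $\mathbb E\mathbf g(w)=0$ and $\mathbb E\|\mathbf g'(w)\|^4=O(n^2\log^2n)$. Let $\delta=\delta_0+Bw$, with deterministic $|\delta_0|=O(n^{-1/2})$ and $\|B\|_2=O(1)$. Then
$$\operatorname{Var}\langle\mathbf g(w),\delta\rangle=O(n^{-1}\log n).$$
Indeed, (B.1) gives $\mathbb E|\langle\mathbf g,u\rangle|^2=O(\log n)$ for every unit vector $u$, so $\mathbb E|B^\top\mathbf g|^2=O(\log n)$. Also $\mathbb E|\delta|^4=O(n^{-2})$. The gradient $\mathbf g'^\top\delta+B^\top\mathbf g$ thus has second moment $O(\log n)$, and a second use of (B.1) proves the claim.
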